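# Minimax Estimators of a Covariance Matrix with Ordered and Shrunken Eigenvalues under General Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S=TT^t$ be a nonsingular Wishart matrix with unknown scale $\Sigma$. For the entropy loss, Perron found an orthogonally equivariant minimax estimator that keeps the sample eigenvalues in order and shrinks them towards each other. He conjectured that the orthogonal average of the James–Stein estimator $TDT^t$ has both properties when the diagonal of $D$ is nondecreasing. We prove this conjecture in every dimension. We then extend his theorem to the quadratic loss, and to every invariant loss that is convex in the estimator (or in its inverse) and geodesically convex, provided some $TDT^t$ has finite risk. For any other convex invariant loss with a unique optimal $D$, the average is minimax and order preserving, and it shrinks whenever some orthogonally equivariant minimax estimator does. Apart from the statement on quadratic loss, the results also hold for jointly elliptical data.

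*Key words and phrases:* elliptical distribution, equivariance, geodesic convexity, minimax, order preserving, Schur complement, shrinkage.

## 1. Introduction

Suppose we observe a positive definite $p\times p$ matrix $S$, $p\ge2$, with density
$$f(\Sigma^{-1/2}S\Sigma^{-1/2})\det(S)^{-(p+1)/2},\tag{1.1}$$
where $\Sigma$ is unknown and $f$ is known and orthogonally invariant. We call this model *isotropic*. We call it *spherical* if $f(Y)$ depends only on $\operatorname{tr}Y$ and $\det Y$. The Wishart model $W_p(\Sigma,n)$, $n\ge p$, is spherical. So is the model for $S=X^tX$ when $X:n\times p$ has a density proportional to a function of $\operatorname{tr}X\Sigma^{-1}X^t$ (jointly elliptical data). Independent, identically distributed elliptical rows with a density give an isotropic model. All estimators below are positive definite functions of $S$.

A *loss* is a function $g(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})$, where $g$ is finite, nonnegative and orthogonally invariant on the positive definite matrices, and vanishes only at $I$. Write $e^x=\operatorname{diag}(e^{x_1},\dots,e^{x_p})$. The loss is

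- *convex* if $g$ is convex;
- *inverse convex* if $A\mapsto g(A^{-1})$ is convex;
- *geodesically convex* if $x\mapsto g(e^x)$ is convex.

The entropy loss $\operatorname{tr}A-\log\det A-p$ is convex and geodesically convex.

Let $S=TT^t$, with $T$ lower triangular with positive diagonal, and let $D=\operatorname{diag}(d)$, $d\in(0,\infty)^p$. The estimator $\hat\Sigma^M(S)=TDT^t$ of James and Stein (1961) has the constant risk
$$r(d)=E_I\,g(TDT^t).$$
We call $d$ *optimal* if it minimizes $r$ over $(0,\infty)^p$ and $r(d)<\infty$. With $G$ uniform on the orthogonal group $O(p)$, put
$$\hat\Sigma^U(S)=E\big[G^t\hat\Sigma^M(GSG^t)G\mid S\big],\qquad \hat\Sigma^H(S)=\Big(E\big[G^t\hat\Sigma^M(GSG^t)^{-1}G\mid S\big]\Big)^{-1}.$$
The first average is due to Eaton (1970). In the Wishart model it is minimax for a convex loss and an optimal $d$, by the theorem of Kiefer (1957) and Jensen's inequality. It was studied further by Sharma and Krishnamoorthy (1983) and Takemura (1984).

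Write $S=RLR^t$, with $R\in O(p)$, $L=\operatorname{diag}(\ell)$ and $\ell_1\ge\dots\ge\ell_p$. An orthogonally equivariant estimator equals $R\operatorname{diag}(\varphi)R^t$ with $\varphi_i=\ell_i\Psi_i(\ell)$. Following Perron (1990), it has the *ordering property* if $\varphi_1\ge\dots\ge\varphi_p$, and the *shrinkage property* if $\Psi_1\le\dots\le\Psi_p$.

Perron constructed a closed-form approximation $\hat\Sigma^I$ of $\hat\Sigma^U$ with both properties, and proved it minimax for the entropy loss in the Wishart model. He conjectured that $\hat\Sigma^U$ itself has both properties when $p>2$ and $d_1\le\dots\le d_p$. Sheena and Takemura (1992) showed that restoring the order of the $\varphi_i$ lowers the entropy risk. This gives order-preserving minimax versions of the estimators of Stein (1977) and Dey and Srinivasan (1985). Kubokawa and Srivastava (1999) carried domination results for the entropy loss over to jointly elliptical data. These arguments use the special form of that loss. We know of no earlier theorem giving minimaxity, ordering and shrinkage together for a class of losses.

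In section 2 we write the eigenvalues of $\hat\Sigma^U$ as the gradient of a concave function. Perron's conjecture follows in section 3, and ordering turns out to need no condition on $d$. There we also treat every isotropic model and every convex or inverse convex loss with a unique optimal $d$. We show that an orthogonally equivariant minimax estimator with both properties exists if and only if this $d$ is nondecreasing.

The optimal $d$ is seldom explicit, so its monotonicity is the main difficulty. In section 4 we prove that, in a spherical model, every geodesically convex loss with $r\not\equiv\infty$ has a nondecreasing optimal $d$. This yields our main result, corollary 4.1. The quadratic loss in the Wishart model is handled separately. Section 5 bounds the distance between $\hat\Sigma^U$ and $\hat\Sigma^I$, and the technical lemmas are collected in section 6.

## 2. A representation for $\hat\Sigma^U$

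By equivariance we may take $S=L$, here any positive diagonal matrix. Let $GLG^t=TT^t$, let $t_k$ be the $k$th column of $T$, and let $\Gamma=T^{-1}GL^{1/2}$, which is orthogonal. Then $G^tTDT^tG=L^{1/2}\Gamma^tD\Gamma L^{1/2}$. Invariance under changes of sign of the coordinates gives the decomposition of Takemura (1984):
$$\Psi_i^U=\sum_k w_{ik}d_k,\qquad w_{ik}(L)=E\,\Gamma_{ki}^2 .\tag{2.1}$$
The matrix $W=(w_{ik})$ is doubly stochastic. Put $u_{ik}=\sum_{j>k}w_{ij}$, $\omega_i=1/\ell_i$, $\Theta=G\operatorname{diag}(\omega)G^t$ and $\sigma_k=t_{kk}^{-2}$.

**Lemma 2.1.** For each $G$, the function $\sigma_k$ is concave in $\omega$, and $\partial\log\sigma_k/\partial\omega_i=\ell_i\Gamma_{ki}^2$.

*Proof.* We have $x^t\Theta x=|T^{-1}x|^2$. If $x_1=\dots=x_{k-1}=0$ and $x_k=1$, then $(T^{-1}x)_k=1/t_{kk}$. For $x=t_k/t_{kk}$ all other coordinates of $T^{-1}x$ vanish. Hence
$$\sigma_k=\min\{x^t\Theta x:\ x_1=\dots=x_{k-1}=0,\ x_k=1\},$$
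which is a minimum of linear functions of $\omega$.

Differentiating $TT^t=\Theta^{-1}$ with respect to $\omega_i$ gives $T^{-1}\dot T+(T^{-1}\dot T)^t=-T^t\dot\Theta T$. The $(k,k)$ entry of this identity reads $\partial\log\sigma_k/\partial\omega_i=(G^tt_k)_i^2$. Finally, $G^tT=L^{1/2}\Gamma^t$. □

**Theorem 2.1.** The function $F_k(\omega)=E\log\sigma_k$ is smooth and symmetric, and it has the following properties.

a) $F_k$ is strictly concave, and $\partial F_k/\partial\omega_i=\ell_iw_{ik}$.

b) $\sum_{j>k}F_j$ is convex in $(\log\omega_1,\dots,\log\omega_p)$, and its derivative with respect to $\log\omega_i$ is $u_{ik}$.

*Proof.* Smoothness follows from the compactness of $O(p)$, and symmetry from the invariance of $G$ under permutations of its columns. The derivatives and the concavity come from lemma 2.1.

Suppose $F_k$ were affine on a segment along which $\omega_i$ varies. Then $\log\sigma_k$ would be affine on it for almost every $G$, and hence for every $G$ by continuity. But $\sigma_k=\omega_i$ for a suitable permutation matrix $G$. This proves a).

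Let $H$ consist of the last $p-k$ rows of $G$. By the Binet–Cauchy formula,
$$\prod_{j>k}\sigma_j=\det\big(H\operatorname{diag}(\omega)H^t\big)=\sum_{|J|=p-k}\det(H_J)^2\prod_{i\in J}\omega_i .$$
The logarithm of such a sum is convex in $\log\omega$, which proves b). □

The next lemma reduces $\hat\Sigma^H$ to $\hat\Sigma^U$.

**Lemma 2.2.** Let $d'_k=1/d_{p+1-k}$. Then $\hat\Sigma^H_d(S)=\hat\Sigma^U_{d'}(S^{-1})^{-1}$ and $w_{ik}(L^{-1})=w_{i,p+1-k}(L)$. Moreover, $S^{-1}$ follows an isotropic model with parameter $\Sigma^{-1}$, and for the loss $A\mapsto g(A^{-1})$ in that model the risk function $r'$ satisfies $r'(d')=r(d)$.

*Proof.* Let $\Pi$ be the permutation matrix that reverses the coordinates. The lower triangular factor of $\Pi(TT^t)^{-1}\Pi$ is $T'=\Pi T^{-t}\Pi$, and $T'D'T'^t=\Pi(TDT^t)^{-1}\Pi$. The assertions follow because $\Pi G$ is uniform and the measure $\det(S)^{-(p+1)/2}dS$ is invariant under inversion. □

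## 3. Ordering, shrinkage and minimaxity

The first two theorems prove Perron's conjecture. They involve neither the model nor the loss.

**Theorem 3.1** (ordering property). For every $d\in(0,\infty)^p$, the eigenvalues of $\hat\Sigma^U$ satisfy $\varphi_i\ge\varphi_j$ if and only if $\ell_i\ge\ell_j$. The same is true of $\hat\Sigma^H$.

*Proof.* By (2.1) and theorem 2.1a), $\varphi^U$ is the gradient of the symmetric, strictly concave function $\sum_kd_kF_k(\omega)$. By lemma 6.1a), $\omega_i<\omega_j$ implies $\varphi_i^U>\varphi^U_j$, and $\omega_i=\omega_j$ implies equality. Lemma 2.2 transfers the result to $\hat\Sigma^H$. □

**Theorem 3.2** (shrinkage property). If $d_1\le\dots\le d_p$, then $d_1\le\Psi_1\le\dots\le\Psi_p\le d_p$ for both $\hat\Sigma^U$ and $\hat\Sigma^H$.

*Proof.* By theorem 2.1b) and lemma 6.1a), $\ell_i\ge\ell_j$ implies $u_{ik}\le u_{jk}$. Summation by parts gives
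$$\Psi^U_i=d_1+\sum_{k=1}^{p-1}(d_{k+1}-d_k)u_{ik},\qquad 0\le u_{ik}\le1 .$$
This proves the claim for $\hat\Sigma^U$. Since $d'$ is also nondecreasing, lemma 2.2 gives it for $\hat\Sigma^H$. □

**Theorem 3.3.** Consider an isotropic model and a convex loss, and let $d$ be optimal.

a) The minimax risk is $r(d)$, and $\hat\Sigma^U$ is minimax.

b) Suppose the optimal $d$ is unique, as it is when $g$ is strictly convex. Then the following are equivalent:

  (i) some orthogonally equivariant minimax estimator has the shrinkage property;

  (ii) $d_1\le\dots\le d_p$;

  (iii) $\hat\Sigma^U$ is minimax and has the ordering and shrinkage properties.

For an inverse convex loss the same holds with $\hat\Sigma^H$ in place of $\hat\Sigma^U$, uniqueness being guaranteed when $A\mapsto g(A^{-1})$ is strictly convex.

*Proof.* By lemma 2.2 it suffices to treat convex losses. Extend $g$ to singular nonnegative definite matrices by $g(A)=\liminf_{B\to A}g(B)$. The extension is convex and lower semicontinuous. Since it vanishes only at $I$, it tends to infinity with $\operatorname{tr}A$.

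a) For fixed $G$, the estimator $G^t\hat\Sigma^M(GSG^t)G$ has risk $r(d)$. By Jensen's inequality the risk of $\hat\Sigma^U$ is at most $r(d)$.

Conversely, take any estimator with finite maximum risk $\bar{\mathcal R}$. Lemma 6.2 supplies a nonnegative definite $\Psi_0$ with $E_Ig(T\Psi_0T^t)\le\bar{\mathcal R}$. The left side is convex in $\Psi_0$ and is unchanged when $\Psi_0$ is conjugated by a diagonal matrix of signs. We may therefore take $\Psi_0=\operatorname{diag}(b)$ with $b\ge0$. The vector $(d+b)/2$ is positive, so
$$r(d)\le r\big((d+b)/2\big)\le\tfrac12\big(r(d)+\bar{\mathcal R}\big).\tag{3.1}$$
Thus $\bar{\mathcal R}\ge r(d)$.

b) Part a) and theorems 3.1 and 3.2 show that (ii) implies (iii), and (iii) clearly implies (i). Assume (i), and apply lemma 6.2 to that estimator with
$$\mathcal C=\{\operatorname{diag}(b):0\le b_1\le\dots\le b_p\}.$$
We obtain a nondecreasing $b$ satisfying (3.1) with $\bar{\mathcal R}=r(d)$. Then $(d+b)/2$ is optimal, and uniqueness forces $d=b$. □

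Part a) is classical in the Wishart model. For the entropy and quadratic losses in that model, the implication (i) ⇒ (ii) is close to the tail minimaxity results of Takemura and Sheena (2005). Here no regularity is required of the estimator.

## 4. A family of losses

It remains to find losses for which $d$ is nondecreasing. The next theorem does this without computing $d$.

**Theorem 4.1.** Consider a spherical model and a geodesically convex loss.

a) If $d_k>d_{k+1}$, and $\bar d$ is obtained from $d$ by replacing both entries by $\sqrt{d_kd_{k+1}}$, then $r(\bar d)\le r(d)$.

b) If $r$ is finite somewhere, there is an optimal $d$ with $d_1\le\dots\le d_p$.

*Proof.* We prove a) for every finite, nonnegative, orthogonally invariant $g$ such that $\gamma(x)=g(e^x)$ is convex. When $\Sigma=I$, the density of $T$ is
$$2^pf(TT^t)\prod_it_{ii}^{-i}.\tag{4.1}$$

*Reduction to $k=1$.* Let $k>1$ and $q=p-k+1$. Partition
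$$T=\begin{pmatrix}T_1&0\\ Z&T_2\end{pmatrix},\qquad D=\begin{pmatrix}D_1&0\\0&D_2\end{pmatrix},$$
with $T_2$ and $D_2$ of order $q$. For $O\in O(q)$ put $N_O=\begin{pmatrix}T_1&0\\ OZ&I\end{pmatrix}$, so that $TDT^t=N_I\operatorname{diag}(D_1,T_2D_2T_2^t)N_I^t$.

The model is spherical, so (4.1) is invariant under $Z\mapsto OZ$. Hence $r(d)=E\,h(T_2D_2T_2^t)$, where
$$h(M)=\int_{O(q)}g\big(N_O\operatorname{diag}(D_1,M)N_O^t\big)\,dO .$$
For fixed $(T_1,Z)$, the function $h$ is finite, nonnegative and orthogonally invariant. By lemma 6.1b), $h(e^x)$ is convex in $x$. Given $(T_1,Z)$, the density of $T_2$ has the form (4.1) for a spherical model of dimension $q$. The case $k=1$, applied conditionally, therefore gives the general case.

*The case $k=1$.* By monotone convergence we may restrict $f$ to a set $\{\operatorname{tr}Y\le\nu,\ \det Y\ge1/\nu\}$ and renormalize. This set is a compact subset of the positive definite cone. Convolving $\gamma$ with a radial mollifier and passing to the limit, we may also assume that $\gamma$ is smooth.

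Put $V=\operatorname{diag}(1,-1,0,\dots,0)$ and $B=\bar D^{1/2}T^tT\bar D^{1/2}$, and let
$$\phi(s)=r(\bar d_1e^s,\bar d_2e^{-s},d_3,\dots,d_p)=E\,g(e^{sV/2}Be^{sV/2}).$$
By lemma 6.1b), $\phi$ is convex. We have $r(\bar d)=\phi(0)$, and $r(d)=\phi(s)$ for some $s>0$. It is thus enough to show that $\phi'(0)\ge0$.

Almost surely $B=\sum_i\lambda_io_io_i^t$, with orthonormal $o_i$ and $\lambda_1>\dots>\lambda_p$. At $s=0$, the logarithm of the $i$th eigenvalue of $e^{sV/2}Be^{sV/2}$ has derivative $o_i^tVo_i$. By bounded convergence,
$$\phi'(0)=E(K_{11}-K_{22}),\qquad K=\sum_i\partial_i\gamma(\log\lambda)\,o_io_i^t .$$
The numbers $\partial_i\gamma(\log\lambda)$ are nonincreasing in $i$ by lemma 6.1a).

Let $\Delta_j$ denote the principal minor on the indices $j,\dots,p$. The map $T\mapsto T^tT$ has Jacobian $2^p\prod_it_{ii}^i$, and $\prod_j\Delta_j(T^tT)=\prod_it_{ii}^{2i}$. By (4.1), the density of $B$ is therefore a function of $(\operatorname{tr}\bar D^{-1}B,\det B)$ divided by $\prod_j\Delta_j(B)$. Since $\bar d_1=\bar d_2$, lemma 6.3 gives $\phi'(0)\ge0$. This proves a).

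b) The convex function $\gamma$ vanishes only at $0$, so it tends to infinity with $|x|$. By Fatou's lemma, $r$ is lower semicontinuous and tends to infinity with $|\log d|$. The optimal vectors therefore form a nonempty compact set. Choose one with the smallest sum $\sum_kd_k$. If $d_k>d_{k+1}$, then $\bar d$ is optimal by a) and has a smaller sum, a contradiction. □

Combining theorems 3.1, 3.2, 3.3a) and 4.1 gives the main result.

**Corollary 4.1.** *Consider a spherical model, for instance $W_p(\Sigma,n)$ with any $n\ge p$, and a geodesically convex loss for which $r$ is finite somewhere. A nondecreasing optimal $d$ exists. With this $d$, the estimator $\hat\Sigma^U$ if the loss is convex, or $\hat\Sigma^H$ if it is inverse convex, is orthogonally equivariant and minimax and has the ordering and shrinkage properties.*

**Example.** The entropy loss in the Wishart model is the case covered by Perron. Whenever $r$ is finite somewhere, the corollary also applies to each of
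$$\alpha^{-1}(\operatorname{tr}A^\alpha-p)-\log\det A\qquad(|\alpha|\ge1,\ \text{with the overall sign reversed if }\alpha<0),$$
$$\operatorname{tr}A+\operatorname{tr}A^{-1}-2p,\qquad\qquad \max\{\lambda_{\max}(A),\,1/\lambda_{\min}(A)\}-1 .$$
More generally, it applies to every loss of the form $g_1(A)+g_2(A^{-1})-c\log\det A$, where $c\ge0$ and $g_1,g_2$ are convex, orthogonally invariant and nondecreasing in the eigenvalues.

The quadratic loss is not geodesically convex. For it we argue directly from the linear equations of Selliah (1964).

**Theorem 4.2.** For $W_p(\Sigma,n)$, $n\ge p$, and $g(A)=\operatorname{tr}(A-I)^2$, the optimal $d$ exists and satisfies $0<d_1<\dots<d_p$. Hence $\hat\Sigma^U$ is minimax and has the ordering and shrinkage properties.

*Proof.* Let $m_k=n+p+1-2k$. By Bartlett's decomposition, $|t_k|^2\sim\chi^2_{m_k}$ and $E(t_j^tt_k)^2=m_k$ for $j<k$. The function $r$ is a strictly convex quadratic on $\mathbb R^p$. With $\tau_k=\sum_{j>k}m_jd_j$, its minimizer solves
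$$(m_k+1)d_k+\sum_{j\le k}d_j+\tau_k/m_k=1,\qquad k=1,\dots,p .\tag{4.2}$$
Subtracting consecutive equations gives
$$(m_k+1)d_k=(m_{k+1}+1)d_{k+1}+\frac{2\tau_k}{m_km_{k+1}} .\tag{4.3}$$
By (4.3), all the $d_k$ have the sign of $d_p$, and by (4.2) this sign is positive.

It follows from (4.3) that $(m_k+1)d_k$ decreases in $k$, and then so does $m_kd_k$. Hence $\tau_k\le(p-k)m_{k+1}d_{k+1}$. Since $2(p-k)<m_k$ and $m_{k+1}=m_k-2$, equation (4.3) gives $(m_k+1)d_k<m_kd_{k+1}$. Now apply theorem 3.3. □

Two questions remain open. We do not know whether, in the Wishart model, every convex loss that has an optimal $d$ has a nondecreasing one. Also, corollary 4.1 does not cover geodesically convex losses that are neither convex nor inverse convex, such as $\operatorname{tr}(\log A)^2$.

## 5. Comparison with Perron's estimator

The estimator $\hat\Sigma^U$ is an integral over $O(p)$, whereas $\hat\Sigma^I$ is a rational function of $\ell$. We show that the two are uniformly close when $d$ is nondecreasing and varies slowly.

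Let $\operatorname{tr}_k$ be the $k$th elementary symmetric function of the diagonal entries, and let $L_{(i)}$ be $L$ with its $i$th row and column deleted. Perron's estimator is given by $\Psi^I_i=\sum_kw^I_{ik}d_k$, where $W^I$ is doubly stochastic and
$$u^I_{ik}=\sum_{j>k}w^I_{ij}=\operatorname{tr}_k(L_{(i)})/\operatorname{tr}_k(L).$$
Both $u_{ik}$ and $u^I_{ik}$ are taken to be $1$ for $k\le0$ and $0$ for $k\ge p$. The rank-one decomposition used below is standard in the study of random projections; see Dereziński and Rebrova (2024).

**Theorem 5.1.** For all $L$, $i$ and $k$, we have $u^I_{i,k+2}\le u_{ik}\le u^I_{i,k-2}$. If $d$ is nondecreasing and $c=\max_kd_{\min(k+2,p)}/d_k$, then
$$c^{-1}\hat\Sigma^I\le\hat\Sigma^U\le c\,\hat\Sigma^I$$
in the Loewner order. In particular, $c\le1+4/(n-p+1)$ for $d_k=1/(n+p+1-2k)$.

*Proof.* We prove the upper bound on $u_{ik}$ by induction on $k$, for all dimensions at once. It is trivial if $k\le2$ or $k\ge p$.

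Otherwise, let $Z$ be a $k\times p$ standard normal matrix with columns $z_j$. The first $k$ rows of $\Gamma$ span the row space of $G_kL^{1/2}$, where $G_k$ consists of the first $k$ rows of $G$. This space is distributed as the row space of $ZL^{1/2}$. With $M=\sum_{j\ne i}\ell_jz_jz_j^t$, the Sherman–Morrison formula gives
$$u_{ik}=E\big(1+\ell_iz_i^tM^{-1}z_i\big)^{-1}.$$
The law of $M$ is orthogonally invariant. Hence $1/(z_i^tM^{-1}z_i)$ is distributed as $\eta=\xi/\chi^2_k$, where $\xi=1/(M^{-1})_{kk}$ is independent of $\chi^2_k$.

Now $\xi$ is the squared distance from a $N(0,L_{(i)})$ vector to the span of $k-1$ independent copies of it. By the induction hypothesis,
$$E\eta=\frac1{k-2}\sum_{j\ne i}\ell_ju_{j,k-1}(L_{(i)})\le\frac1{k-2}\sum_{j\ne i}\ell_ju^I_{j,k-3}(L_{(i)})=\frac{\operatorname{tr}_{k-2}(L_{(i)})}{\operatorname{tr}_{k-3}(L_{(i)})}.$$
Jensen's inequality then gives
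$$u_{ik}=E\frac{\eta}{\eta+\ell_i}\le\frac{\operatorname{tr}_{k-2}(L_{(i)})}{\operatorname{tr}_{k-2}(L_{(i)})+\ell_i\operatorname{tr}_{k-3}(L_{(i)})}=u^I_{i,k-2}.$$

By lemma 2.2, $u_{ik}(L)=1-u_{i,p-k}(L^{-1})$. The same identity holds for $u^I$, because $\operatorname{tr}_{p-k}(L^{-1})=\operatorname{tr}_k(L)/\det L$. The lower bound therefore follows from the upper bound for $L^{-1}$.

Finally, view the $i$th rows of $W$ and $W^I$ as distributions on $\{1,\dots,p\}$. Each is stochastically smaller than the other shifted by $2$. Hence $\Psi_i^U\le c\Psi_i^I$ and $\Psi_i^I\le c\Psi_i^U$. □

## 6. Appendix

The first lemma is classical; see Marshall and Olkin (1979).

**Lemma 6.1.**

a) Let $F$ be symmetric, differentiable and convex on $\mathbb R^p$ or $(0,\infty)^p$. If $x_i\ge x_j$, then $\partial_iF(x)\ge\partial_jF(x)$. Equality holds if $x_i=x_j$, and the inequality is strict if $x_i>x_j$ and $F$ is strictly convex.

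b) Let $g$ be orthogonally invariant, with $g(e^x)$ finite and convex in $x$. Then $g(Ne^xN^t)$ is convex in $x$ for every invertible $N$.

*Proof.* a) Let $x'$ be $x$ with $x_i$ and $x_j$ exchanged. Then
$$(\nabla F(x)-\nabla F(x'))^t(x-x')=2\big(\partial_iF(x)-\partial_jF(x)\big)(x_i-x_j),$$
and the gradient of a (strictly) convex function is (strictly) monotone. The case $x_i=x_j$ follows from symmetry.

b) Horn's inequality states that, for invertible $X$ and $Y$, the vector $\log s(XY^t)$ is majorized by $\log s(X)+\log s(Y)$, where $s$ lists the singular values in decreasing order. Take $X=Ne^{x/2}$ and $Y=Ne^{y/2}$. Then $\log\lambda(Ne^{(x+y)/2}N^t)$ is majorized by the average of $\log\lambda(Ne^xN^t)$ and $\log\lambda(Ne^yN^t)$. A symmetric convex function is monotone for majorization. This gives midpoint convexity, and continuity gives convexity. □

The next lemma uses priors with widely separated eigenvalues, the regime studied by Takemura and Sheena (2005). For other least favorable sequences in the Wishart model, see Tsukuma and Kubokawa (2015).

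**Lemma 6.2.** Consider an isotropic model. Let $g$ be an orthogonally invariant, lower semicontinuous function from the nonnegative definite matrices to $[0,\infty]$ that tends to infinity with the trace. Let $\mathcal C$ be a closed set of nonnegative definite matrices. Suppose $\hat\Sigma(RLR^t)=RL^{1/2}\Psi L^{1/2}R^t$, with $\Psi=\Psi(\ell,R)\in\mathcal C$ almost everywhere, and suppose its maximum risk $\bar{\mathcal R}$ is finite. Then $E_Ig(T\Psi_0T^t)\le\bar{\mathcal R}$ for some $\Psi_0\in\mathcal C$.

*Proof.* The measure $\mu(dS)=\det(S)^{-(p+1)/2}dS$ is invariant under congruences and inversion. In the coordinates $S=Re^xR^t$, $x_1>\dots>x_p$, it is a constant multiple of $J(x)\,dx\,dR$, where
$$J(x)=\prod_{i<j}\sinh\big((x_i-x_j)/2\big)$$
and $dR$ is the uniform probability on $O(p)$.

Let $Q_\nu=\{y:\ \nu\le y_i-y_{i+1}\le2\nu\text{ for }i<p,\ |y_p|\le\nu\}$. Take the prior $\Sigma=Oe^yO^t$, with $O$ uniform on $O(p)$ and $y$ independent and uniform on $Q_\nu$. For fixed $S=RLR^t$, $L=e^x$, change variables from $\Sigma$ to the lower triangular matrix $T$ with positive diagonal defined by
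$$T^tT=L^{1/2}R^t\Sigma^{-1}RL^{1/2}.$$
Then $\mu(d\Sigma)=2^p\prod_it_{ii}^{\,i-p-1}dT$. The Bayes risk equals $|Q_\nu|^{-1}\iint I_\nu(x,\Psi)\,dx\,dR$, where
$$I_\nu(x,\Psi)=2^p\int g(T\Psi T^t)\,\frac{J(x)}{J(y)}\,1_{Q_\nu}(y)\,f(TT^t)\prod_it_{ii}^{\,i-p-1}\,dT$$
and $e^{y_1}\ge\dots\ge e^{y_p}$ are the eigenvalues of $L^{1/2}T^{-1}T^{-t}L^{1/2}$.

Let $Q'_\nu$ be the set of points at distance more than $\sqrt\nu$ from the complement of $Q_\nu$. Then $|Q'_\nu|/|Q_\nu|\to1$. The Bayes risk is at most $\bar{\mathcal R}$, so there are $x^\nu\in Q'_\nu$ and $\Psi_\nu\in\mathcal C$ with
$$\limsup_\nu I_\nu(x^\nu,\Psi_\nu)\le\bar{\mathcal R}.$$

Fix $T$ and take $x=x^\nu$. The differences $y_i-x_i$ stay bounded, so all the gaps of $x$ and of $y$ tend to infinity. The leading principal minor of order $k$ of $T^{-1}T^{-t}$ is $\prod_{i\le k}t_{ii}^{-2}$. Comparing the dominant terms in the $k$th elementary symmetric function of the eigenvalues gives
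$$\sum_{i\le k}(y_i-x_i)\to-2\sum_{i\le k}\log t_{ii},\qquad k=1,\dots,p .$$
Consequently $1_{Q_\nu}(y)\to1$ and $J(x)/J(y)\to\prod_it_{ii}^{\,p+1-2i}$. The weight multiplying $g$ in $I_\nu$ thus converges pointwise to $2^pf(TT^t)\prod_it_{ii}^{-i}$, which is the density of $T$ when $\Sigma=I$.

If $\operatorname{tr}\Psi_\nu$ were unbounded, Fatou's lemma would make $I_\nu(x^\nu,\Psi_\nu)$ unbounded. So a subsequence of $\Psi_\nu$ converges to some $\Psi_0\in\mathcal C$. Fatou's lemma and lower semicontinuity complete the proof. □

**Lemma 6.3.** Let $D$ be positive and diagonal with $d_1=d_2$. Let $B$ be a random positive definite matrix with density
$$\pi(B)=\pi_0(\operatorname{tr}D^{-1}B,\det B)\prod_{j=1}^p\Delta_j(B)^{-1},$$
supported in a compact subset of the positive definite cone. For $B=\sum_i\lambda_io_io_i^t$ with $\lambda_1>\dots>\lambda_p$, put $K=\sum_ik_i(\lambda)o_io_i^t$, where $k_1\ge\dots\ge k_p$ are bounded and measurable. Then $EK_{11}\ge EK_{22}$.

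*Proof.* Conjugating $B$ by an orthogonal matrix conjugates $K$ and $X=B^{-1}$ by the same matrix. Partition
$$B=\begin{pmatrix}b&c^t\\ c&M\end{pmatrix},$$
with $b$ scalar, and let $\kappa$ be the part of $K$ in the position of $c$.

*Rotations.* Conjugate $B$ by the rotation of angle $\theta$ in the plane of the first two coordinates. This leaves $\operatorname{tr}D^{-1}B$ unchanged, as well as every $\Delta_j$ except $\Delta_2=X_{11}\det B$. Hence $\pi(B)X_{11}$ is invariant.

Along an orbit, $\dot X_{11}=2X_{12}$ and $\dot K_{12}=K_{22}-K_{11}$. The derivative of $K_{12}/X_{11}$ integrates to zero over a period, so
$$\int_0^{2\pi}\frac{K_{11}-K_{22}}{X_{11}}\,d\theta=-2\int_0^{2\pi}\frac{K_{12}X_{12}}{X_{11}^2}\,d\theta .$$
Integrate this identity against the invariant measure $\pi(B)X_{11}\,dB$. Since $K_{12}=\kappa_1$ and $-X_{12}/X_{11}=(M^{-1}c)_1$, we obtain
$$E(K_{11}-K_{22})=2E\big[\kappa_1(M^{-1}c)_1\big].\tag{6.1}$$

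*Reflections.* Almost surely $M=\sum_a\mu_av_av_a^t$, with distinct $\mu_a$ and orthonormal $v_a$. Then
$$\kappa_1(M^{-1}c)_1=\sum_{a,a'}\mu_{a'}^{-1}v_{a1}v_{a'1}\,(v_a^t\kappa)(v_{a'}^tc).$$
Let $B^{(a)}$ be the conjugate of $B$ by $\operatorname{diag}(1,I-2v_av_a^t)$. The map $B\mapsto B^{(a)}$ fixes $b$, $M$ and $\det B$, and reflects $c$. It therefore preserves both $\pi$ and Lebesgue measure. It changes the sign of $v_a^t\kappa$ and fixes $v_{a'}^tc$ for $a'\ne a$. The terms with $a\ne a'$ thus have mean zero, and (6.1) becomes
$$E(K_{11}-K_{22})=2E\sum_a\mu_a^{-1}v_{a1}^2\,(v_a^t\kappa)(v_a^tc).$$

The matrix $B^{(a)}$ has the same eigenvalues as $B$, so von Neumann's trace inequality gives $\operatorname{tr}KB^{(a)}\le\sum_ik_i\lambda_i=\operatorname{tr}KB$. Therefore
$$4(v_a^t\kappa)(v_a^tc)=\operatorname{tr}K(B-B^{(a)})\ge0,$$
and every term of the last sum is nonnegative. □
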